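\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\spa}{{\rm span}}
\newcommand{\head}{{\rm head}}
\newcommand{\tail}{{\rm tail}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\dem}{{\rm dem}}
\newcommand{\maxflow}{{\rm maxflow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Maximum Flow Criterion for Random Linear Coding on Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yuan Li showed that on a fixed acyclic network with several sources, several sinks and arbitrary demands, the success probability of random linear network coding tends to $1$ or to $0$ as the field grows, according to whether a maximum flow condition holds. We give a short, self-contained proof of this theorem. Rank and flow obey the same recursion, and both directions follow from this at once, without cuts, determinants or polynomial identity testing.
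\end{abstract}

\section{Introduction}
Network coding lets a node combine the symbols that it receives before sending them on. For multicast, it attains the maximum flow bound \cite{ACLY00}, and it does so with linear codes \cite{LYC03}, \cite{KM03}, even when the coefficients are drawn at random from a large field \cite{HMKK06}. When different sinks want different sources, each sink must also remove the interference of the sources that it does not want. In 2012, Y.~Li \cite{Li12} determined exactly when a random linear code on an acyclic network allows this with high probability.

Behind Li's theorem is the well-known principle that generic rank counts disjoint paths. It goes back to Mason \cite{Mas72} and Lindstr\"om \cite{Lin73}, and it is developed for network codes in \cite{LYC03}, \cite{SHL08}, \cite{TYHC11}. There are two usual ways to prove it. The first bounds the rank from above by a cut, bounds it from below by a separate argument along disjoint paths, and closes the gap with the maxflow-mincut theorem. This is the route of \cite{Li12}, of Cheung, Lau and Leung \cite{CLL13}, and of Hendrickx, Gevers and Bazanella \cite{HGB19}, who obtain a criterion similar to Li's in system identification. The second avoids cuts by expanding a determinant and identifying the terms that survive, as in Akmal's simplified treatment of connectivity algorithms \cite{Akm24}; see also \cite{Wea26}. It then needs the Schwartz--Zippel lemma to pass to a random code. Both ways extend to graphs with cycles.

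In this paper, we prove Li's theorem in full without either set of tools. In an acyclic network, every nonempty set of edges has a last edge. Replacing that edge by the best of the edges that feed it preserves the flow into the set and, with high probability, the rank of the set. So the two quantities are equal, and no upper bound has to be matched with a lower bound. The theorem then follows from one application of the rank-nullity formula, with no separate argument for the converse.

The individual steps have precedents. The recursion for rank is a form of the rank formula for a principal extension of a matroid \cite[Section 7.2]{Oxl11}, and the matroids defined by disjoint paths are known to be closed under such extensions \cite{CG18}. The estimate for a single random edge is the standard one, used in \cite{SET03} and \cite{Li12}. The comparison of total rank with interference rank is taken from \cite{Li12}. Our contribution is to show that the recursion alone can replace Li's two lemmas and the maxflow-mincut theorem. No result from the cited papers is assumed below.

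\section{Notations}

We use the model of \cite{Li12}. A network is a finite directed acyclic graph $G=(V,E)$, possibly with parallel edges, with sources $s_1,\ldots,s_m\in V$ and a set of sinks $T\subseteq V$. Each sink $t$ has a demand $\dem(t)\subseteq\{1,\ldots,m\}$. Given a rate $(r_1,\ldots,r_m)\in\mathbb{N}^m$, attach a new vertex $s_i^*$ to each $s_i$ by $r_i$ parallel edges directed to $s_i$. We call these the \emph{input edges}; each carries one source symbol. Let $I$ be the set of input edges, $E^*=E\cup I$, and $S^*=\{s_1^*,\ldots,s_m^*\}$.

An edge $f$ \emph{feeds} an edge $e$, written $f\to e$, if $\head(f)=\tail(e)$. No edge feeds an input edge. Since $G$ is acyclic, we can fix a linear order of $E^*$ in which the input edges come first and $f$ precedes $e$ whenever $f\to e$.

Let $\mathbb{F}$ be a field with $q$ elements, and let $\{b_a : a\in I\}$ be the standard basis of $\mathbb{F}^I$. The \emph{random linear code} $\psi:E^*\to\mathbb{F}^I$ is given by
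$$
\psi(a)=b_a \quad (a\in I), \qquad \psi(e)=\sum_{f\to e}c_{f,e}\,\psi(f) \quad (e\in E),
$$
where the coefficients $c_{f,e}$ are independent and uniform in $\mathbb{F}$. A sink $t$ \emph{decodes} if $\spa\{\psi(e):\head(e)=t\}$ contains $b_a$ for every input edge $a$ that leaves some $s_i^*$ with $i\in\dem(t)$. The code \emph{succeeds} if every sink decodes.

A path is a nonempty sequence of edges, each feeding the next. For $A\subseteq I$ and $X\subseteq E^*$, an \emph{$(A,X)$-flow} is a set of edge-disjoint paths, each with its first edge in $A$ and its last edge in $X$. Its size is the number of paths. Write $\alpha|_A$ for the restriction of $\alpha\in\mathbb{F}^I$ to the coordinates in $A$, and put
\begin{align*}
\varphi_A(X)&=\text{the largest size of an $(A,X)$-flow},\\
\rho_A(X)&=\rank\{\psi(e)|_A : e\in X\}.
\end{align*}
For $S'\subseteq S^*$, the largest number of edge-disjoint paths from $S'$ to $t$ is denoted by $\maxflow(S',t)$. By definition it equals $\varphi_A(X)$, where $A$ is the set of edges leaving $S'$ and $X$ is the set of edges entering $t$.

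\section{Main result}

\begin{lemma}
\label{lem:main}
Let $A\subseteq I$. With probability at least $1-2^{|E^*|}/q$, we have $\rho_A(X)=\varphi_A(X)$ for all $X\subseteq E^*$.
\end{lemma}
\begin{proof}
If $X\subseteq I$, both sides equal $|X\cap A|$. For any other $X$, let $e$ be its last edge, so that $e\notin I$, and let $Y=X\setminus\{e\}$. Consider the recursion
\begin{equation}
\label{equ:rec}
h(X)=\max\Big(\{h(Y)\}\cup\{h(Y\cup\{f\}) : f\to e\}\Big).
\end{equation}
The sets on the right contain only edges that precede $e$, so a solution $h$ is determined by its values on the subsets of $I$. By a union bound over $X$, it is therefore enough to show, for each $X$, that $\varphi_A$ satisfies \eqref{equ:rec} and that $\rho_A$ does so with probability at least $1-1/q$.

\emph{Flow.} An $(A,X)$-flow in which no path ends with $e$ is an $(A,Y)$-flow. If a path does end with $e$, then it has an edge $f$ just before $e$, because $e\notin I$, and deleting $e$ gives an $(A,Y\cup\{f\})$-flow of the same size. Conversely, an $(A,Y)$-flow is an $(A,X)$-flow. An $(A,Y\cup\{f\})$-flow with $f\to e$ uses only edges that precede $e$, so appending $e$ to the path ending with $f$, if there is one, gives an $(A,X)$-flow of the same size.

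\emph{Rank.} Condition on the coefficients of all edges that precede $e$. This fixes the space $L=\spa\{\psi(y)|_A : y\in Y\}$ and the vectors $\psi(f)|_A$ with $f\to e$. If all these vectors lie in $L$, then so does $\psi(e)|_A$, and both sides of \eqref{equ:rec} equal $\dim L$. If some $\psi(f)|_A$ lies outside $L$, the right side is $\dim L+1$, and so is the left side unless $\psi(e)|_A\in L$. Whatever the other coefficients of $e$ are, this happens for at most one of the $q$ values of $c_{f,e}$.
\end{proof}

We can now prove Li's theorem \cite[Theorem 3]{Li12}.

\begin{theorem}
\label{thm:main}
Fix an acyclic network and a rate $(r_1,\ldots,r_m)\in\mathbb{N}^m$, and let $q\to\infty$. The probability that the random linear code succeeds tends to $1$ if every sink $t$ satisfies
\begin{equation}
\label{equ:cha}
\maxflow(S^*,t)-\maxflow(\{s_i^* : i\notin\dem(t)\},t)=\sum_{i\in\dem(t)}r_i,
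\end{equation}
and it tends to $0$ otherwise.
\end{theorem}
\begin{proof}
Fix a sink $t$. Let $X$ be the set of edges entering $t$, let $D$ be the set of input edges leaving $\{s_i^*: i\in\dem(t)\}$, and put
$$
W=\spa\{\psi(e) : e\in X\}, \qquad U=\spa\{b_a : a\in D\}.
$$
The sink decodes exactly when $U\subseteq W$, that is, when $\dim(W\cap U)$ equals $|D|$, the right side of \eqref{equ:cha}. The map $\alpha\mapsto\alpha|_{I\setminus D}$ on $W$ has kernel $W\cap U$, so
\begin{equation}
\label{equ:dim}
\dim(W\cap U)=\rho_I(X)-\rho_{I\setminus D}(X).
\end{equation}
By Lemma \ref{lem:main}, this equals the left side of \eqref{equ:cha} with probability tending to $1$. There are finitely many sinks, so with probability tending to $1$ the sinks that decode are exactly those that satisfy \eqref{equ:cha}.
\end{proof}

The constant $2^{|E^*|}$ suffices for the theorem, but the same recursion gives a better one: for each sink, the prediction made by \eqref{equ:cha} is wrong with probability at most $|E|/q$.

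To see this, note first that for $h=\rho_A$ the left side of \eqref{equ:rec} never exceeds the right side. By induction, $\rho_A\le\varphi_A$ for every choice of coefficients. Next, start from a given $X$ and repeatedly pass to a set that attains the maximum in \eqref{equ:rec} for $h=\varphi_A$. This sequence of sets does not depend on the code, and it reaches some $Z\subseteq I$ in at most $|E|$ steps. With probability at least $1-|E|/q$, the function $\rho_A$ satisfies \eqref{equ:rec} at all these steps, and then
$$
\rho_A(X)\ge\rho_A(Z)=\varphi_A(Z)=\varphi_A(X).
$$
Now use \eqref{equ:dim}. If $t$ satisfies \eqref{equ:cha}, this event for $A=I$ gives $\dim(W\cap U)\ge|D|$, so $t$ decodes. If $t$ violates \eqref{equ:cha}, then $\varphi_I(X)-\varphi_{I\setminus D}(X)<|D|$, since at most $|D|$ paths of a flow begin in $D$. The event for $A=I\setminus D$ then gives $\dim(W\cap U)<|D|$, so $t$ does not decode.

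\end{document}
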